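\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\Hmin}{H_{\mathrm{min}}}
\newcommand{\pg}{p_{\mathrm{guess}}}

\begin{document}

\title{A simple proof that multi-source extractors\\ are quantum-proof in the Markov model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multi-source extractor turns several independent weak sources into nearly uniform bits. Arnon-Friedman, Portmann and Scholz showed that every such extractor, at some cost in its parameters, withstands finite-dimensional quantum side information given which the sources are independent. Their argument rests on the structure theorem for quantum Markov chains. We prove their theorem, with the same parameters, without decomposing the state or its Hilbert space. The idea is to repeat the pretty good measurement on the side information. The first outcome controls the error of the extractor, and the later outcomes make the sources asymptotically independent. The proof is elementary and self-contained, and it treats weak and strong extractors with any number of sources at once.
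\end{abstract}

\section{Introduction}

Physical sources of randomness are rarely uniform. Often all that is known about a source $X$ is that it is hard to guess, i.e., that its min-entropy $\Hmin(X)$ is large. No fixed function extracts even one good bit from every source of this kind. Given several \emph{independent} sources $X_1,\dotsc,X_l$, however, extraction is possible, and the functions that achieve it are called multi-source extractors.

In cryptography the output must look uniform to an adversary with side information $C$, which may be quantum. Lower bounds on $\Hmin(X_i|C)$ cannot ensure this, since $C$ could simply be the first bit of the output. Arnon-Friedman, Portmann and Scholz~\cite{AFPS} therefore introduced the \emph{Markov model}, in which the conditional mutual information between each source and the remaining ones, given $C$, is zero. They proved that all extractors stay secure in this model, with weaker parameters.

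For classical $C$ the reason is plain: once the value of $C$ is fixed, the sources are independent. A quantum system has no value to fix, and the known proofs obtain a substitute from the structure theory of quantum Markov chains. This suggests a question: \emph{is there an explicit measurement of $C$ whose outcome can serve as that value?} We show that a repeated pretty good measurement does the job.

\subsection{Results and contributions}

We give a new proof of the main theorem of~\cite{AFPS}. As in the original proof, the side information has finite but arbitrary dimension. Below, $S$ is the set of sources revealed to the adversary, so $S=\emptyset$ is the case of weak extractors. The definitions are recalled in Section~\ref{sec:extractors}.

\begin{thm}[{\cite[Theorem 2]{AFPS}}]\label{thm:main}
Let $\Ext$ be a $(k_1,\dotsc,k_l,\eps)$ $l$-source extractor with $m$ output bits, strong in $S\subseteq[l]$. Then $\Ext$ is a
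\[
\Big(k_1+\log\tfrac1\eps,\ \dotsc,\ k_l+\log\tfrac1\eps,\ \sqrt{(l+1)\,\eps\,2^{m-2}}\Big)
\]
quantum-proof $l$-source extractor in the Markov model, strong in $S$.
\end{thm}

The contribution lies in what the proof no longer needs. It uses no structure theorem or operator algebras, no purifications, and no intermediate theorem for product side information. There is no recursive decomposition for $l>2$ and no second argument for strong extractors. The Markov condition enters through one matrix identity, which we prove by minimising a quadratic function. The only results taken for granted are the inequalities of H\"older, Cauchy--Schwarz and Pinsker and the textbook properties of entropy.

\subsection{Related work}\label{sec:related}

The proof in~\cite{AFPS} has two stages. The first deals with product side information, a model introduced by Kasher and Kempe~\cite{KK}. The second writes a Markov state as a direct sum of product states, by applying the structure theorem of Hayden, Jozsa, Petz and Winter~\cite{HJPW} recursively over the sources. Miller, Sandfuchs and Ferradini~\cite{MSF} later reproved the first stage for strong two-source extractors, using a measured XOR lemma. They pass to the Markov model in the same way as~\cite{AFPS}.

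The structure theorem is the deepest ingredient of both proofs. It combines Petz's equality condition for the relative entropy~\cite{Petz} with the theorem of Koashi and Imoto~\cite{KI}. Another derivation~\cite{JR} goes through sufficient subalgebras and the block decomposition of matrix algebras. We keep only the starting point, a special case of Petz's condition (Lemma~\ref{lem:commute}). The structure theory built on it, and the recursion over the sources, are replaced by the short Lemma~\ref{lem:repeat}.

The other two lemmas are variants of known arguments. Lemma~\ref{lem:classical} is the usual treatment of classical side information~\cite{KT,AFPS}, with Pinsker's inequality added. The pretty good measurement~\cite{HW} was applied to one-bit extractors by K\"onig and Terhal~\cite{KT}. The bound in Lemma~\ref{lem:pgm} is essentially that of Berta, Fawzi and Scholz~\cite{BFS}, as used in~\cite{AFPS}. We derive it from Renner's weighted $2$-norm estimate~\cite{Renner}, which is also the starting point of~\cite{MSF}.

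To our knowledge Lemma~\ref{lem:repeat} and its use for extractors are new, but two earlier ideas lie behind it. Li and Winter~\cite{LW} iterated a recovery map to show that states of small squashed entanglement are close to highly extendible ones; the measurement we iterate is Petz's recovery map. And removing correlations by conditioning on further samples is a familiar device in correlation rounding~\cite{RT} and in proofs of de Finetti theorems~\cite{Kallenberg,BH}.

\subsection{Proof outline and techniques}

Suppose first that $C$ is classical. The pretty good measurement then draws a fresh sample of $X=(X_1,\dotsc,X_l)$ from its distribution given $C$. Conditioned on one such sample the sources may well be correlated. Many samples, however, reveal the distribution they were drawn from, and that distribution is a product. The conclusion survives when $C$ is quantum, even though each measurement now disturbs the state. The steps are as follows.
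\begin{enumerate}
\item In the Markov model the Kraus operators of the measurement split into commuting factors, one for a given set of sources and one for the rest (Lemma~\ref{lem:commute}).
\item If the output of the extractor is far from uniform, then the first outcome predicts it (Lemma~\ref{lem:pgm}).
\item Because the factors commute, the outcomes for one source can be shifted in time relative to the others. This forces the sources to be nearly independent given many outcomes (Lemma~\ref{lem:repeat}).
\item Classical data given which the sources are nearly independent and hard to guess cannot predict the output (Lemma~\ref{lem:classical}).
\end{enumerate}

\paragraph{Organisation of the paper.} Section~\ref{sec:prel} fixes notation. Section~\ref{sec:extractors} contains the definitions and the classical step. Theorem~\ref{thm:main} is proved in Section~\ref{sec:security}, and Section~\ref{sec:conclusions} closes with two questions. Appendix~\ref{app:petz} contains the proof of Petz's identity.

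\section{Preliminaries}\label{sec:prel}

All alphabets and dimensions are finite, and $\log$ has base $2$. We write $[l]=\{1,\dotsc,l\}$, $\bar S=[l]\setminus S$, $\bar i=[l]\setminus\{i\}$ and $X_S=(X_i)_{i\in S}$. The variable $U_m$ is uniform on $\{0,1\}^m$, we set $M=2^m$, and $\circ$ joins independent variables. The Schatten $p$-norm is $\|\cdot\|_p$, and $\|\cdot\|$ is the trace norm, or the $\ell_1$ norm for distributions.

A state that is classical on $X$ is written as $\rho_{XC}=\sum_x|x\rangle\langle x|\otimes\rho_x$, where $\rho_x\ge0$ has trace $\Pr[X=x]$. Its conditional min-entropy is
\[
\Hmin(X|C)=-\log\pg(X|C)\;,\qquad \pg(X|C)=\max_{\text{POVMs }\{\Lambda_x\}}\sum_x\tr[\Lambda_x\rho_x]\;.
\]
If $W$ is obtained by measuring $C$, then $\pg(X|W)\le\pg(X|C)$.

By $H$ we mean the von Neumann (or Shannon) entropy. The conditional mutual information
\[
I(A:B|C)=H(AC)+H(BC)-H(C)-H(ABC)
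\]
is nonnegative and obeys the chain rule~\cite{NC}.

For classical $X=(X_1,\dotsc,X_l)$ and $W$ with joint distribution $P$, we measure the dependence between the sources given $W$ by
\[
\tau(X|W)=\sum_iH(X_i|W)-H(X|W)\;.
\]
This is the relative entropy of $P$ with respect to $Q(x,w)=P(w)\prod_iP(x_i|w)$. By Pinsker's inequality,
\begin{equation}\label{eq:pinsker}
\tfrac12\|P-Q\|\le\sqrt{\tau(X|W)}\;.
\end{equation}

\section{Multi-source extractors}\label{sec:extractors}

\subsection{Classical side information}

\begin{definition}[Multi-source extractor]\label{def:ext}
Let $\eps>0$ and $S\subseteq[l]$. We call $\Ext:\prod_{i=1}^l\{0,1\}^{n_i}\to\{0,1\}^m$ a $(k_1,\dotsc,k_l,\eps)$ $l$-source extractor, strong in $S$, if
\[
\tfrac12\|\Ext(X)X_S-U_m\circ X_S\|\le\eps
\]
whenever $X_1,\dotsc,X_l$ are independent and $\Hmin(X_i)\ge k_i$ for all $i$.
\end{definition}

The extractor property is used only in the following lemma, which makes no assumption on $W$.

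\begin{lemma}\label{lem:classical}
Let $\Ext$ be as in Definition~\ref{def:ext}. For all jointly distributed classical $X,W$ and every function $g$ with values in $\{0,1\}^m$,
\[
\Pr[\Ext(X)=g(X_S,W)]\le\frac1M+\eps+\sum_i2^{k_i}\pg(X_i|W)+\sqrt{\tau(X|W)}\;.
\]
\end{lemma}

\begin{proof}
By Equation~\eqref{eq:pinsker}, the last term pays for replacing $P$ with $Q$. Under $Q$ the sources are independent given $W=w$. Put $\mu_i(w)=\max_{x_i}P(x_i|w)$. Then
\[
\Pr_Q[\Ext(X)=g(X_S,w)\mid W=w]\le\frac1M+\eps+\sum_i2^{k_i}\mu_i(w)\;.
\]
Indeed, if $\mu_i(w)\le2^{-k_i}$ for all $i$, this follows from Definition~\ref{def:ext}, since an independent $U_m$ equals $g(X_S,w)$ with probability $1/M$. Otherwise the right-hand side exceeds $1$. Averaging over $w$ turns $\mu_i(w)$ into $\pg(X_i|W)$.
\end{proof}

\subsection{Quantum side information}

\begin{definition}[Markov model, \cite{AFPS}]
A state $\rho_{XC}$, classical on $X=(X_1,\dotsc,X_l)$, belongs to the Markov model if $I(X_i:X_{\bar i}|C)=0$ for every $i\in[l]$.
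\end{definition}

\begin{definition}[Quantum-proof extractor, \cite{AFPS}]
We call $\Ext$ a $(k_1,\dotsc,k_l,\eps)$ quantum-proof $l$-source extractor in the Markov model, strong in $S$, if
\[
\tfrac12\|\rho_{\Ext(X)X_SC}-\rho_{U_m}\otimes\rho_{X_SC}\|\le\eps
\]
whenever $\rho_{XC}$ belongs to the Markov model and $\Hmin(X_i|C)\ge k_i$ for all $i$.
\end{definition}

In the Markov model every bipartition of the sources has zero conditional mutual information. This follows from the chain rule and nonnegativity:
\begin{equation}\label{eq:cut}
I(X_S:X_{\bar S}|C)=\sum_{i\in S}I(X_i:X_{\bar S}|X_{S\cap[i-1]}C)\le\sum_{i\in S}I(X_i:X_{\bar i}|C)=0\;.
\end{equation}

\section{Security in the quantum Markov model}\label{sec:security}

Throughout this section $\rho_{XC}$ belongs to the Markov model. We restrict $C$ to the support of $\rho_C=\sum_x\rho_x$, so that $\rho_C$ is invertible.

For a set $S\subseteq[l]$ and a value $a=(a_i)_{i\in S}$ of $X_S$, define
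\[
\rho_a=\sum_{x:\,x_S=a}\rho_x\;,\qquad K_a=\rho_a^{1/2}\rho_C^{-1/2}\;.
\]
The set $S$ is regarded as part of the label $a$. For $S=\emptyset$ there is a single label, with $\rho_a=\rho_C$ and $K_a=\id$. We have $K_a\rho_CK_a^*=\rho_a$, and summing over the values of $X_S$ gives
\begin{equation}\label{eq:sums}
\sum_aK_a^*K_a=\id\;,\qquad\sum_aK_a\rho_CK_a^*=\rho_C\;.
\end{equation}
The next lemma is all that we use about the Markov model. It is a case of Petz's equality condition~\cite{Petz}, and is proved from scratch in Appendix~\ref{app:petz}.

\begin{lemma}\label{lem:commute}
Let $S\subseteq[l]$, let $a$ be a value of $X_S$ and $b$ a value of $X_{\bar S}$, and write $ab$ for the resulting value of $X$. Then $K_{ab}=K_aK_b=K_bK_a$.
\end{lemma}

By Equation~\eqref{eq:sums} with $S=[l]$, the $K_x$ are the Kraus operators of a measurement on $C$. This is the pretty good measurement for $X$. We perform it repeatedly, each time on the state left by the previous round, and call the outcomes $Z^1,Z^2,\dotsc$. Like $X$, each $Z^j$ has one coordinate for every source.

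\subsection{Measuring once}

The first outcome gives the adversary a guess for the hidden sources, and thus for the output. The success probability of this guess bounds the error against quantum side information.

\begin{lemma}\label{lem:pgm}
For every function $\Ext$ with values in $\{0,1\}^m$ and every $S\subseteq[l]$,
\[
\|\rho_{\Ext(X)X_SC}-\rho_{U_m}\otimes\rho_{X_SC}\|^2\le M\Big(\Pr\big[\Ext(X)=\Ext(X_S,Z^1_{\bar S})\big]-\frac1M\Big)\;.
\]
\end{lemma}

\begin{proof}
Let $a$ range over the values of $X_S$, and $b,b'$ over those of $X_{\bar S}$. The event $Z^1_{\bar S}=b$ has POVM element $E_b=\sum_aK_{ab}^*K_{ab}=K_b^*K_b$. Lemma~\ref{lem:commute} gives $\rho_{ab}^{1/2}=K_b\rho_a^{1/2}$, and hence $\rho_{ab}=\rho_a^{1/2}E_b\rho_a^{1/2}$.

Put $f_y(a,b)=\delta_{\Ext(a,b)=y}-1/M$. The operator inside the norm is block diagonal, with blocks
\[
\Delta_{ya}=\sum_bf_y(a,b)\rho_{ab}=\rho_a^{1/2}G_{ya}\rho_a^{1/2}\;,\qquad\text{where}\quad G_{ya}=\sum_bf_y(a,b)E_b\;.
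\]
By H\"older's inequality,
\[
\|\Delta_{ya}\|\le\|\rho_a^{1/4}\|_4^2\;\|\rho_a^{1/4}G_{ya}\rho_a^{1/4}\|_2=\sqrt{\tr\rho_a}\,\sqrt{\tr[\Delta_{ya}G_{ya}]}\;.
\]
Since $\sum_{y,a}\tr\rho_a=M$, the Cauchy--Schwarz inequality gives
\[
\Big(\sum_{y,a}\|\Delta_{ya}\|\Big)^2\le M\sum_{y,a}\tr[\Delta_{ya}G_{ya}]=M\sum_{a,b,b'}\tr[\rho_{ab}E_{b'}]\sum_yf_y(a,b)f_y(a,b')\;.
\]
Here $\tr[\rho_{ab}E_{b'}]=\Pr[X=ab,\,Z^1_{\bar S}=b']$, and the sum over $y$ equals $\delta_{\Ext(a,b)=\Ext(a,b')}-1/M$.
\end{proof}

\subsection{Measuring many times}

We now come to the step that replaces the structure theorem.

\begin{lemma}\label{lem:repeat}
Let $W_n=(Z^1,\dotsc,Z^n)$. Then $\tau(X|W_n)\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Set $Z^0=X$, and write $Z^{r:s}$ for $(Z^r,\dotsc,Z^s)$. Since $\rho_x=K_x\rho_CK_x^*$, the sources behave like a zeroth round of the measurement:
\[
\Pr[Z^{0:n}=(z^0,\dotsc,z^n)]=\tr[L\rho_CL^*]\;,\qquad L=K_{z^n}\dotsm K_{z^0}\;.
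\]
Fix $i$. We claim that
\begin{equation}\label{eq:shift}
\big(Z_i^{0:n},\,Z_{\bar i}^{0:n}\big)\quad\text{and}\quad\big(Z_i^{0:n},\,Z_{\bar i}^{1:n+1}\big)\quad\text{have the same distribution.}
\end{equation}
Split each $z^j$ into $a^j=z^j_i$ and $b^j=z^j_{\bar i}$. By Lemma~\ref{lem:commute}, $L=(K_{a^n}\dotsm K_{a^0})(K_{b^n}\dotsm K_{b^0})$. To find the probability that the second pair equals $(a^0,\dotsc,a^n;\,b^0,\dotsc,b^n)$, we sum over the two missing entries $Z_i^{n+1}=a$ and $Z_{\bar i}^0=b$. By Lemma~\ref{lem:commute} again, the Kraus operators of rounds $0$ to $n+1$ then multiply to $K_aLK_b$. Equation~\eqref{eq:sums} gives
\[
\sum_{a,b}\tr\big[K_aLK_b\,\rho_C\,K_b^*L^*K_a^*\big]=\tr[L\rho_CL^*]\;,
\]
which proves~\eqref{eq:shift}.

As conditioning does not increase entropy, it follows that
\[
H(X_i|X_{\bar i}W_n)=H\big(Z_i^0\,\big|\,Z_i^{1:n}Z_{\bar i}^{0:n}\big)=H\big(Z_i^0\,\big|\,Z_i^{1:n}Z_{\bar i}^{1:n+1}\big)\ge H(X_i|W_{n+1})\;.
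\]
Put $h_n=\sum_iH(X_i|W_n)$. By the chain rule, $H(X|W_n)\ge\sum_iH(X_i|X_{\bar i}W_n)\ge h_{n+1}$, and so
\[
0\le\tau(X|W_n)\le h_n-h_{n+1}\;.
\]
The sequence $h_n$ is thus nonincreasing. It is also nonnegative, so its differences tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\Hmin(X_i|C)\ge k_i+\log\frac1\eps$ for all $i$. Since $W_n$ is obtained by measuring $C$, we have $2^{k_i}\pg(X_i|W_n)\le\eps$ for every $n\ge1$. Lemma~\ref{lem:classical}, with $g(X_S,W_n)=\Ext(X_S,Z^1_{\bar S})$, gives
\[
\Pr\big[\Ext(X)=\Ext(X_S,Z^1_{\bar S})\big]-\frac1M\le(l+1)\eps+\sqrt{\tau(X|W_n)}\;.
\]
The left-hand side does not depend on $n$, so by Lemma~\ref{lem:repeat} it is at most $(l+1)\eps$. Lemma~\ref{lem:pgm} now yields
\[
\tfrac12\|\rho_{\Ext(X)X_SC}-\rho_{U_m}\otimes\rho_{X_SC}\|\le\tfrac12\sqrt{M(l+1)\eps}=\sqrt{(l+1)\,\eps\,2^{m-2}}\;.\qedhere
\]
\end{proof}

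\section{Conclusions and open questions}\label{sec:conclusions}

Security in the quantum Markov model reduces to the classical extractor property through one explicit measurement, repeated many times. The measurement depends on the state alone, and not on the extractor or on the set of revealed sources. The parameters are those of~\cite{AFPS}, including the factor $2^{m/2}$ in the error. The method leaves two questions.
\begin{enumerate}
\item Does it extend to states whose conditional mutual information is small but nonzero? Security for approximate Markov states was raised as a problem in~\cite{AFPS}. Lemma~\ref{lem:classical} already tolerates approximate independence, but errors in Lemma~\ref{lem:commute} would have to be controlled over many rounds.
\item Does it extend to infinite-dimensional side information? None of the estimates involves the dimension of $C$, but the definition of $K_a$ and the proof of Lemma~\ref{lem:commute} would need more care.
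\end{enumerate}

\appendix

\section{Proof of Lemma~\ref{lem:commute}}\label{app:petz}

We write the relative entropy as an integral of quadratic minimisation problems, as in Kosaki's formula~\cite{Kosaki}, and then read off equality inside the integral, as in~\cite{JR}.

\begin{proof}
For operators $0\le A\le B$, a number $t>0$ and an arbitrary operator $T$, let
\[
F_t(T;A,B)=\tr[(\id-T)^*A(\id-T)]+t\tr[TBT^*]\;,\qquad q_t(A,B)=\min_TF_t(T;A,B)\;.
\]
Take orthonormal eigenbases $A|u\rangle=\alpha_u|u\rangle$ and $B|v\rangle=\beta_v|v\rangle$. With $c_{uv}=\langle u|v\rangle$ and $T_{uv}=\langle u|T|v\rangle$,
\[
F_t(T;A,B)=\sum_{u,v}\big(\alpha_u|c_{uv}-T_{uv}|^2+t\beta_v|T_{uv}|^2\big)\;,
\]
so each term can be minimised separately. If $\beta_v=0$, the minimum is $0$; moreover $A|v\rangle=0$, so $\alpha_uc_{uv}=0$. If $\beta_v>0$, the unique minimiser and the minimum are
\[
T_{uv}=\frac{\alpha_u}{\alpha_u+t\beta_v}\,c_{uv}\qquad\text{and}\qquad\frac{t\alpha_u\beta_v}{\alpha_u+t\beta_v}\,|c_{uv}|^2\;.
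\]
In particular, $q_t$ is continuous in $t$. For $\alpha\ge0$ and $\beta>0$ we have, with $0\ln0=0$,
\[
\int_0^\infty\Big(\frac{\alpha}{1+t}-\frac{\alpha\beta}{\alpha+t\beta}\Big)dt=\alpha\ln\frac\alpha\beta\;,\qquad
\int_0^\infty\frac{\alpha\sqrt\beta}{\alpha+t\beta}\,\frac{dt}{\pi\sqrt t}=\sqrt\alpha\;.
\]
Applying these to each pair $(u,v)$ gives, for any choice of minimisers $T_t$ of $F_t(\,\cdot\,;A,B)$,
\begin{align}
\tr[A\ln A-A\ln B]&=\int_0^\infty\Big(\frac{\tr A}{1+t}-\frac{q_t(A,B)}{t}\Big)dt\;,\label{eq:log}\\
A^{1/2}&=\int_0^\infty T_tB^{1/2}\,\frac{dt}{\pi\sqrt t}\;.\label{eq:root}
\end{align}
Pairs with $\beta_v=0$ contribute zero to both sides of both equations.

Now let $a$ and $b$ range over the values of $X_S$ and $X_{\bar S}$, and note that $\rho_{ab}\le\rho_b$ and $\rho_a\le\rho_C$. By Equations~\eqref{eq:cut} and~\eqref{eq:log},
\begin{align*}
0=I(X_S:X_{\bar S}|C)\ln2&=\sum_{a,b}\tr[\rho_{ab}\ln\rho_{ab}-\rho_{ab}\ln\rho_b]-\sum_a\tr[\rho_a\ln\rho_a-\rho_a\ln\rho_C]\\
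&=\int_0^\infty\sum_a\Big(q_t(\rho_a,\rho_C)-\sum_bq_t(\rho_{ab},\rho_b)\Big)\frac{dt}{t}\;.
\end{align*}
Fix $a$, and let $T_t$ minimise $F_t(\,\cdot\,;\rho_a,\rho_C)$. Since $F_t$ is linear in the pair $(A,B)$,
\[
q_t(\rho_a,\rho_C)=\sum_bF_t(T_t;\rho_{ab},\rho_b)\ge\sum_bq_t(\rho_{ab},\rho_b)\;.
\]
Each bracket in the last integral is therefore nonnegative and, being continuous, vanishes for all $t>0$. Hence the same $T_t$ also minimises $F_t(\,\cdot\,;\rho_{ab},\rho_b)$ for every $b$. Using Equation~\eqref{eq:root} for both pairs,
\[
\rho_{ab}^{1/2}=\Big(\int_0^\infty T_t\rho_C^{1/2}\,\frac{dt}{\pi\sqrt t}\Big)\rho_C^{-1/2}\rho_b^{1/2}=\rho_a^{1/2}\rho_C^{-1/2}\rho_b^{1/2}\;.
\]
Multiplying this identity and its adjoint on the right by $\rho_C^{-1/2}$ gives $K_{ab}=K_aK_b$ and $K_{ab}=K_bK_a$.
\end{proof}

\begin{thebibliography}{HJPW04}

\bibitem[AFPS16]{AFPS} R.~Arnon-Friedman, C.~Portmann and V.~B. Scholz. Quantum-proof multi-source randomness extractors in the Markov model. In \emph{Proc.\ TQC}, 2016. arXiv:1510.06743.

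\bibitem[BFS17]{BFS} M.~Berta, O.~Fawzi and V.~B. Scholz. Quantum-proof randomness extractors via operator space theory. \emph{IEEE Trans.\ Inf.\ Theory} 63, 2017.

\bibitem[BH13]{BH} F.~G.~S.~L. Brand\~ao and A.~W. Harrow. Quantum de Finetti theorems under local measurements with applications. In \emph{Proc.\ STOC}, 2013. arXiv:1210.6367.

\bibitem[HJPW04]{HJPW} P.~Hayden, R.~Jozsa, D.~Petz and A.~Winter. Structure of states which satisfy strong subadditivity of quantum entropy with equality. \emph{Commun.\ Math.\ Phys.} 246:359--374, 2004.

\bibitem[HW94]{HW} P.~Hausladen and W.~K. Wootters. A `pretty good' measurement for distinguishing quantum states. \emph{J.\ Mod.\ Opt.} 41, 1994.

\bibitem[JR10]{JR} A.~Jen\v{c}ov\'a and M.~B. Ruskai. A unified treatment of convexity of relative entropy and related trace functions, with conditions for equality. \emph{Rev.\ Math.\ Phys.} 22, 2010. arXiv:0903.2895.

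\bibitem[Kal05]{Kallenberg} O.~Kallenberg. \emph{Probabilistic Symmetries and Invariance Principles}, Chapter~1. Springer, 2005.

\bibitem[KI02]{KI} M.~Koashi and N.~Imoto. Operations that do not disturb partially known quantum states. \emph{Phys.\ Rev.\ A} 66:022318, 2002.

\bibitem[KK10]{KK} R.~Kasher and J.~Kempe. Two-source extractors secure against quantum adversaries. In \emph{Proc.\ APPROX-RANDOM}, 2010. arXiv:1005.0512.

\bibitem[Kos86]{Kosaki} H.~Kosaki. Relative entropy of states: a variational expression. \emph{J.\ Operator Theory} 16, 1986.

\bibitem[KT08]{KT} R.~K\"onig and B.~M. Terhal. The bounded-storage model in the presence of a quantum adversary. \emph{IEEE Trans.\ Inf.\ Theory} 54, 2008. arXiv:quant-ph/0608101.

\bibitem[LW14]{LW} K.~Li and A.~Winter. Squashed entanglement, $k$-extendibility, quantum Markov chains, and recovery maps. arXiv:1410.4184, 2014.

\bibitem[MSF25]{MSF} J.~Miller, M.~Sandfuchs and C.~Ferradini. Improved two-source extractors against quantum side information. arXiv:2503.05528, 2025.

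\bibitem[NC10]{NC} M.~A. Nielsen and I.~L. Chuang. \emph{Quantum Computation and Quantum Information}. Cambridge University Press, 2010.

\bibitem[Pet86]{Petz} D.~Petz. Sufficient subalgebras and the relative entropy of states of a von Neumann algebra. \emph{Commun.\ Math.\ Phys.} 105:123--131, 1986.

\bibitem[Ren05]{Renner} R.~Renner. \emph{Security of Quantum Key Distribution}. PhD thesis, ETH Z\"urich, 2005.

\bibitem[RT12]{RT} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{Proc.\ SODA}, 2012.

\end{thebibliography}

\end{document}
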